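# Immune networks: the limits of multi-tasking with and without detailed balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finitely connected immune network of Agliari, Annibale, Barra, Coolen and Tantari, $N$ two-state T clones signal to $\alpha N$ B clones, each of which listens to $c$ of them on average. With Hebbian couplings, the signals are predicted to switch in parallel between expansion and contraction, up to a critical load. We ask how much better any other couplings could do on the same network. Our measure is the mean amplitude with which stationary signals move, on time scales that stay finite as $N\to\infty$. We prove an explicit upper bound for arbitrary equilibrium interactions between B clones and their T clones, even if these are tailored to the network. We then determine the optimum as $c\to\infty$, uniformly in $\alpha$. For $\alpha^3c^2\ge 256/81$ it is $\sqrt{c(1+\alpha^{-1/2})}$, which at fixed $\alpha$ is the value predicted for the Hebbian model on its critical surface. At smaller loads, dedicating T clones to single B clones does better, and sustains amplitudes of order $c$ up to loads of order $1/c$ instead of $1/c^2$. Without detailed balance the optimum is asymptotic to $\sqrt{2c/(\pi\alpha)}$ for $1/c\ll\alpha\ll1$, and the largest gain over equilibrium is of order $c^{1/6}$. When transition probabilities are bounded below, exceeding the equilibrium bound requires extensive entropy production.

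## 1 Introduction

Statistical mechanics has suggested a simple mechanism by which the immune system could manage many responses at once. If T and B clones interact on a sparse bi-partite graph, the T clones form an associative network with diluted patterns, and these patterns can be recalled simultaneously. Agliari et al. [1, 2] analysed this network at extensive load with the replica method. They found a critical surface, on one side of which each B clone receives the signal it would receive in isolation. There the signal changes sign in a time that does not grow with the system size. They identified this switching as important for homeostasis, since it prevents a clone from being expanded, or suppressed, indefinitely.

Two modelling choices underlie this picture. The couplings are Hebbian, and they are reciprocal, so that the system obeys detailed balance. Reciprocity is described in [1] as an assumption to be lifted later. It is natural to ask whether the resulting limit on multi-tasking comes from the Hebb rule, from equilibrium, or from the network itself.

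Earlier work does not separate these possibilities. Sollich et al. [3] used the cavity method to compare degree distributions, keeping the Hebb rule. Alon et al. [4] proved limits on multi-tasking that hold for all architectures, in a combinatorial model without spins or dynamics. For the fully connected Hopfield model with Gaussian patterns, the boundary of the paramagnetic phase is now known rigorously [5], again for the Hebbian Hamiltonian. Dissipation can improve molecular discrimination [6] and associative recall [7]. However, we know of no bound that covers all equilibrium designs on the network of [1].

Here we prove such a bound, show that it is asymptotically attained, and determine how far non-equilibrium dynamics can exceed it. The main step is to show that, at equilibrium, each T clone has one unit of correlation to divide among its B clones. Any signal beyond what this budget allows must be frozen. The idea descends from the Kesten–Stigum bound [8, 9], and is close in spirit to positivity of the Bethe Hessian [10]. We combine it with the relation between time scales and boundary conditions [11, 12], and with random pinning [13, 14]. No replica symmetry or ergodicity is assumed.

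Section 2 defines the problem and states the results. Section 3 derives the equilibrium bounds, and Section 4 constructs circuits that match them. Section 5 treats broken detailed balance. Two technical proofs are given in the appendices.

## 2 Signalling circuits on the immune network

### 2.1 The network and the Hebbian benchmark

There are $N$ T clones, with states $\sigma_i=\pm1$, and $N_B=\lfloor\alpha N\rfloor$ B clones. As in [1], the variables $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $c/2N$ each, and zero otherwise. The nonzero ones are the links of a bi-partite graph $\mathcal B$. We write $\partial\mu$ and $\partial i$ for neighbourhoods, and put $k_\mu=|\partial\mu|$. The signal received by B clone $\mu$ is
$$M_\mu=\sum_{i\in\partial\mu}\xi_i^\mu\sigma_i .$$
The mean degree of a T clone, and the number of non-isolated T clones per B clone, tend respectively to
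$$d=\alpha c,\qquad \lambda=\frac{1-e^{-d}}{\alpha}.$$

The model of [1] gives the T clones the weight $\exp(\beta\sum_\mu M_\mu^2/2c)$. Let $\theta_k$ be the pair correlation in an isolated group of $k$ spins with this weight, and let $k$ be Poisson with mean $c$. The predicted region without cross-talk is $\alpha\,\mathbb E[k(k-1)\theta_k^2]\le1$. Inside it, the predicted mean square signal satisfies, by Cauchy–Schwarz,
$$c+\mathbb E[k(k-1)\theta_k]\le c\,(1+\alpha^{-1/2}).\tag{1}$$
For large $c$ and $\beta<1$ one has $\theta_k\approx\beta/[c(1-\beta)]$ at typical $k$. At fixed $\alpha$ the critical surface therefore approaches $1/\beta=1+\sqrt\alpha$, and there (1) becomes an asymptotic equality. We use these predictions for comparison only.

### 2.2 General circuits

In a *circuit*, each B clone has a state $b_\mu$ in a finite set or in $\mathbb R^n$. Every node carries an independent Poisson clock of rate one. When its clock rings, a node redraws its state from a law that depends on its own state and on those of its neighbours in $\mathcal B$.

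These rules may differ between nodes. They may depend arbitrarily on $N$, on the whole matrix $\xi$, and on auxiliary randomness. The process starts from a stationary law $\gamma$.

An *equilibrium circuit* is one in which every update satisfies detailed balance with respect to $\gamma$, and
$$\gamma(\sigma,\mathrm db)\propto\prod_i g_i(\sigma_i)\prod_\mu F_\mu(\sigma_{\partial\mu},\mathrm db_\mu),\tag{2}$$
with arbitrary non-negative factors. Hard constraints and external fields are allowed. Heat-bath dynamics for the model of [1] is the case $g_i=1$, $F_\mu=\exp(\sqrt{\beta/c}\,b_\mu M_\mu-b_\mu^2/2)\,\mathrm db_\mu$.

We measure the part of the signal that actually moves:
$$A_\mu(t)^2=\frac1t\int_0^tM_\mu(s)^2\,\mathrm ds-\Big(\frac1t\int_0^tM_\mu(s)\,\mathrm ds\Big)^2 .$$
A signal that alternates evenly between $\pm M$ has $A_\mu=|M|$, while a frozen signal has $A_\mu=0$. The *amplitude* of a circuit is
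$$\mathcal A=\limsup_{t\to\infty}\ \limsup_{N\to\infty}\ \mathbb E\,\frac1{N_B}\sum_\mu A_\mu(t).$$
Let $\mathcal A_{\rm eq}(\alpha,c)$ be its supremum over equilibrium circuits, and $\mathcal A_{\rm all}(\alpha,c)$ its supremum over all circuits. Both are at most $c$.

### 2.3 Main results

**Theorem 1.** *For all $\alpha,c>0$,*
$$\mathcal A_{\rm eq}\le\lambda+\sqrt{c\,(1+\sqrt\lambda)} .\tag{3}$$

**Theorem 2.** *As $c\to\infty$, uniformly in $\alpha>0$, we have $\mathcal A_{\rm eq}=(1+o(1))\,\Phi(\alpha,c)$, where*
$$\Phi(\alpha,c)=\begin{cases}\sqrt{c\,(1+\alpha^{-1/2})}&\text{if }\alpha^3c^2\ge 256/81,\\[1mm] \lambda+\dfrac{27}{256}\,\alpha^2c^2&\text{if }\alpha^3c^2<256/81 .\end{cases}$$

The first line is the Hebbian benchmark (1). At fixed load and large $c$, therefore, no equilibrium design improves on the amplitude predicted in [1].

Strong signals behave differently. Suppose we require amplitude $ac$, with $0<a<1$ fixed. The benchmark (1) then allows only $\alpha\le(1+o(1))/(a^4c^2)$. By Theorem 2, the largest load achievable at equilibrium is $(d+o(1))/c$, where $d$ solves $(1-e^{-d})/d=a$.

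**Theorem 3.** *Let $S_d$ be the sum of a Poisson$(d)$ number of independent fair signs. For all $\alpha,c>0$,*
$$\frac{\mathbb E|S_d|}{\alpha}\le\mathcal A_{\rm all}\le\sqrt{\frac{2c}{\pi\alpha}}+2\sqrt c .$$
*Consequently $\mathcal A_{\rm all}\sim\sqrt{2c/(\pi\alpha)}$ when $\alpha\to0$ and $\alpha c\to\infty$. Moreover, $\sup_\alpha\mathcal A_{\rm all}/\mathcal A_{\rm eq}$ is of order $c^{1/6}$ as $c\to\infty$.*

**Theorem 4.** *Fix $\delta>0$. Consider a circuit with finite state spaces, in which each update gives every state of the updated node probability at least $\delta$. If its expected entropy production rate is $o(N)$, its amplitude obeys the upper bounds of Theorems 1 and 2.*

## 3 Equilibrium analysis for arbitrary couplings

### 3.1 From switching to conditional fluctuations

Let $W_\ell(v)$ be the set of T clones within distance $\ell$ of node $v$. We write $\mathrm{sd}$ for standard deviation. By Jensen's inequality, $\mathbb E\,\mathrm{sd}(X|\mathcal F)$ cannot increase when $\mathcal F$ is enlarged. In the next lemma $\mu$ is a uniformly chosen B clone.

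**Lemma 1.** *For an equilibrium circuit and any $t>0$,*
$$\limsup_N\mathbb E A_\mu(t)\le\sup_{\ell\ \rm even}\ \limsup_N\ \mathbb E\,\mathrm{sd}\big(M_\mu\,\big|\,\sigma_j:j\notin W_\ell(\mu)\big).$$

*Proof.* We use the disagreement argument of [11, 12]. Run a second process with the same initial state and the same randomness, but freeze all nodes at distance greater than $\ell$ from $\mu$.

By detailed balance, the second process preserves $\gamma$ conditioned on the frozen states. Its squared amplitude is at most the time average of the squared deviation of $M_\mu$ from its conditional mean. By Jensen's inequality, its expected amplitude is thus at most $\mathbb E\,\mathrm{sd}(M_\mu|\text{frozen states})$. This is at most the expectation in the lemma.

Suppose the two processes differ on $\partial\mu$ before time $t$. Tracing back the first disagreements gives a self-avoiding path $\mu,v_1,\dots,v_\ell$ whose clocks ring in the order $v_\ell,\dots,v_1$ before $t$. The expected number of self-avoiding paths of length $\ell$ from $\mu$ is at most $\max(c,d)^\ell$. Hence this event has probability at most $(t\max(c,d))^\ell/\ell!$, which vanishes as $\ell\to\infty$. Both amplitudes are at most $k_\mu$, whose second moment is bounded. ∎

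### 3.2 The limiting tree

By (2), the law of $\sigma$ is a product of single-spin factors and factors on the sets $\partial\mu$. It therefore has the following Markov property.

**(M)** If $D$ is a finite component of the graph left after deleting a finite set $S$ of T clones, then the spins in $D$ are independent of all other spins, given $\sigma_S$.

We now take $N\to\infty$ while retaining $\gamma$. Give the nodes independent uniform labels in $[0,1]$, and mark each link by its sign. Mark each node $v$ by its type, its label, and the marginals of $\gamma$ on $W_1(v),W_2(v),\dots$, with spins listed in order of their labels.

Root the marked graph at a uniform node. The resulting laws are tight, because neighbourhood sizes are tight and each marginal lies in a simplex. Every subsequence thus has a further subsequence that converges locally.

The limit is a marked two-type Galton–Watson tree, with Poisson degrees of means $c$ and $d$. Its labels are almost surely distinct, so its marks define a law for the spins on the tree, which we still call $\gamma$. Property (M) survives the limit, being a family of polynomial identities between finite marginals.

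Write $\mathbb E_B$ and $\mathbb E_T$ for expectations given that the root $o$ is a B or a T clone. Local limits of finite marked graphs obey the mass transport principle [15]. Here it says that, for every non-negative function $f$ of the marked tree with a distinguished link,
$$\alpha\,\mathbb E_B\sum_{i\in\partial o}f(o,i)=\mathbb E_T\sum_{\mu\in\partial o}f(\mu,o).\tag{4}$$

By (M), the conditioning in Lemma 1 can be restricted to $W_{\ell+2}\setminus W_\ell$. With $\omega$ running over configurations of that set, the mean conditional standard deviation is
$$\sum_\omega\big[\gamma(\omega)\,\gamma(M_\mu^2\mathbf 1_\omega)-\gamma(M_\mu\mathbf 1_\omega)^2\big]^{1/2}.$$
This is continuous in the marks and at most $k_\mu$, so its expectation converges. It therefore suffices to bound, on every limiting tree and for every even $\ell$,
$$a_\ell=\mathbb E_B\,\mathrm{sd}\big(M_o\,\big|\,\sigma_j:j\notin W_\ell(o)\big).$$

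### 3.3 The correlation budget of a T clone

Put each T clone in a set $\mathcal P$ independently with probability $\varepsilon$, and sample $\sigma$ from $\gamma$. Define
$$\nu=\lim_{\ell\to\infty}\gamma\big(\,\cdot\,\big|\,\sigma_j:j\in\mathcal P\text{ or }j\notin W_\ell(v)\big).\tag{5}$$
Finite marginals converge almost surely by the backward martingale theorem, and the limit does not depend on $v$. For $i\ne j$, let $\rho_{ij}$ be the correlation coefficient of $\sigma_i$ and $\sigma_j$ under $\nu$. We set it to zero if either variance vanishes.

**Lemma 2.**

(a) *For fixed $\ell$, $a_\ell\le\mathbb E_B\,\mathrm{sd}_\nu(M_o)+o(1)$ as $\varepsilon\to0$.*

(b) *Almost surely, $\rho_{il}=\rho_{ij}\rho_{jl}$ whenever the T clone $j$ lies strictly between $i$ and $l$.*

(c) *For almost every $\varepsilon$, almost surely $\sum_{j\ne i}\rho_{ij}^2<\infty$ for all $i$.*

The proof is in Appendix A. Fix $\varepsilon$ as in (c), and put
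$$u_i=1+\sum_{j\ne i}\rho_{ij}^2 .$$
For $\mu\in\partial i$, let $y_{\mu i}$ be the part of this sum that comes from those $j$ reached from $i$ through $\mu$. Define
$$s_{\mu i}=u_i-y_{\mu i}\ge1,\qquad q_{\mu i}=\frac{y_{\mu i}}{u_i},\qquad p_{\mu i}=1-q_{\mu i}.$$
Since $u_i=1+\sum_\mu y_{\mu i}$, each T clone obeys the budget
$$\sum_{\mu\in\partial i}q_{\mu i}<1 .\tag{6}$$

Now fix a B clone $\mu$ and drop its index. Lemma 2(b) gives $y_i=\sum_{j\in\partial\mu\setminus i}\rho_{ij}^2s_j$. For any $z_i\ge0$ we have $2z_iz_j\le z_i^2s_j/s_i+z_j^2s_i/s_j$. Multiplying by $\rho_{ij}^2$ and summing over ordered pairs in $\partial\mu$ yields
$$\sum_{i\ne j}\rho_{ij}^2z_iz_j\le\sum_iz_i^2\,\frac{y_i}{s_i}=\sum_iz_i^2\,\frac{q_i}{p_i}.\tag{7}$$
Thus a B clone can correlate its T clones only by drawing on their budgets.

### 3.4 Bounds on the amplitude

*Proof of Theorem 1.* Put $Q=\sum_{i\in\partial\mu}q_i$, and split
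$$M=\sum_iq_i\xi_i\sigma_i+\sum_ip_i\xi_i\sigma_i .$$
The first sum has standard deviation at most $Q$. For the second we use $|\mathrm{Cov}_\nu(\sigma_i,\sigma_j)|\le|\rho_{ij}|$, Cauchy–Schwarz, and (7) with $z=p$:
$$\mathrm{Var}_\nu\Big(\sum_ip_i\xi_i\sigma_i\Big)\le k+k\Big(\sum_{i\ne j}\rho_{ij}^2p_ip_j\Big)^{1/2}\le k\,(1+\sqrt Q).$$

We apply (4) to $q_{\mu i}$, averaged over $\mathcal P$ and $\sigma$. By (6), $\alpha\,\mathbb E_BQ$ is at most the probability that a T clone is not isolated, so $\mathbb E_BQ\le\lambda$. Cauchy–Schwarz and Jensen's inequality now give
$$\mathbb E_B\,\mathrm{sd}_\nu(M_o)\le\mathbb E_BQ+\sqrt{\mathbb E_Bk}\,\sqrt{1+\mathbb E_B\sqrt Q}\le\lambda+\sqrt{c\,(1+\sqrt\lambda)} .$$
Let $\varepsilon\to0$, and apply Lemmas 2(a) and 1. ∎

The two terms in (3) compete for the same budget. When they are comparable we need a finer estimate.

**Lemma 3.** *There is an absolute constant $C$ such that, whenever $d>16$,*
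$$\mathcal A_{\rm eq}\le\sqrt c+\max_{0\le x\le1}\Big[\frac x\alpha+\big(1-x+Cd^{-1/12}\big)^{3/4}\sqrt c\,\alpha^{-1/4}\Big].$$

*Proof.* Let $\eta=d^{-1/4}<1/2$. Call a link *heavy* if $q>1-\eta$, and *light* otherwise. For a B clone, let $H$ be its number of heavy links, and put
$$Y=\sum_{\rm light}(q_i/p_i)^{1/3}.$$
Use (7) with $z_i=(p_i/q_i)^{1/3}$ on light links with $q_i>0$, and $z_i=0$ elsewhere. A link with $q_i=0$ has $\rho_{ij}=0$ for all other $j\in\partial\mu$, and can be omitted. Cauchy–Schwarz gives
$$\sum_{i\ne j\ \rm light}|\rho_{ij}|\le\Big(\sum_iz_i^{-1}\Big)\Big(\sum_iz_i^2\frac{q_i}{p_i}\Big)^{1/2}=Y^{3/2}.$$
Hence $\mathrm{sd}_\nu(M)\le H+\sqrt k+Y^{3/4}$.

By (6), a T clone has at most one heavy link. If $x$ is the probability that it has one, (4) gives $\mathbb E_BH=x/\alpha$.

Next consider the sum of $(q/p)^{1/3}$ over the light links of a T clone of degree $n$. We bound it by Hölder's inequality in two cases.

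- If the clone has a heavy link, its other values of $q$ add up to less than $\eta$. The sum is then at most $(2\eta)^{1/3}n^{2/3}$.
- Otherwise, at most $1/\eta$ links have $q>\eta$, and each contributes at most $\eta^{-1/3}$. The remaining links contribute at most $(1-\eta)^{-1/3}n^{2/3}$ together.

For Poisson $n$ we have $\mathbb E|n^{2/3}-d^{2/3}|\le\mathbb E|n-d|^{2/3}\le d^{1/3}$. So (4) yields
$$\alpha\,\mathbb E_BY\le(1-x+Cd^{-1/12})\,d^{2/3}.$$
Finally, $\mathbb E_BY^{3/4}\le(\mathbb E_BY)^{3/4}$ and $(d^{2/3}/\alpha)^{3/4}=\sqrt c\,\alpha^{-1/4}$. We conclude as before. ∎

## 4 Optimal equilibrium circuits

### 4.1 Definitions

Choose $x\in[0,1]$ and $m,m_*\in(0,1)$. Declare each T clone *dedicated* with probability $x$, and *shared* otherwise, independently. Every link $e$ of a shared clone has strength $m_e=m$. A dedicated clone that is not isolated selects one of its links uniformly and gives it strength $m_*$. Its other links have strength zero.

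Take $b_\mu=\pm1$, and use heat-bath updates for
$$\gamma(\sigma,b)\propto\prod_{e=(i,\mu)}\big(1+m_e\,\xi_i^\mu\sigma_ib_\mu\big).\tag{8}$$

**Lemma 4.** *Suppose $\Lambda=\alpha(1-x)c^2m^4<1$. Then this equilibrium circuit has amplitude $\mathbb E_B\sqrt{V_o}$, where*
$$V_\mu=k_\mu+\sum_{e\ne e'}m_em_{e'}$$
*and the sum is over ordered pairs of links of $\mu$.*

The proof is in Appendix B. Since $V_\mu\ge(\sum_em_e)^2$, counting links gives
$$\mathcal A_{\rm eq}\ge m_*x\lambda+(1-x)\,c\,m\qquad\text{whenever }\Lambda<1.\tag{9}$$

### 4.2 The three load regimes

*Proof of Theorem 2.* It suffices to consider sequences with $c\to\infty$ along which $w=\alpha^3c^2$ converges in $[0,\infty]$. Note that $\sqrt c\,\alpha^{-1/4}=w^{1/4}/\alpha$. Below, $\tau\in(0,1)$ is a constant that we send to $1$ at the end.

*Case $w\to\infty$.* Here $\lambda\le1/\alpha=o(\Phi)$, so Theorem 1 gives the upper bound. For the lower bound take $x=0$ and $m^4=\tau/(\alpha c^2)$. Then $V=k+k(k-1)m^2$. As $k/c\to1$ in probability, Lemma 4 gives amplitude at least
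$$(1-o(1))\sqrt{c+c^2m^2}=(1-o(1))\sqrt{c\,\big(1+\sqrt{\tau/\alpha}\big)} .$$

*Case $w\to0$.* Here $\lambda\ge(1-e^{-1})\min(c,1/\alpha)\gg c^{2/3}$. Both $\Phi$ and the right-hand side of (3) are $(1+o(1))\lambda$. Taking $x=1$ and $m_*\to1$ in (9) gives $\mathcal A_{\rm eq}\ge\lambda$.

*Case of a finite positive limit.* Here $d\to\infty$, $\lambda\sim1/\alpha$ and $\alpha\sqrt c\to0$. By Lemma 3,
$$\alpha\,\mathcal A_{\rm eq}\le\max_{0\le x\le1}\big[x+(1-x)^{3/4}w^{1/4}\big]+o(1).$$
For fixed $x<1$, take $m^4=\tau/[\alpha(1-x)c^2]$ and $m_*=\tau$ in (9). This gives the matching lower bound.

The maximum is attained at $1-x=\min(1,81w/256)$. It equals $w^{1/4}$ for $w\ge256/81$, and $1+27w/256$ otherwise. In both cases this is $\alpha\Phi+o(1)$. ∎

In this optimal family, dedicated T clones first appear when $\alpha^3c^2$ falls below $256/81$.

## 5 Circuits without detailed balance

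### 5.1 A pacemaker circuit

Let $b_\mu=\pm1$ and $0<\kappa<1$. When a B clock rings, $b_\mu$ is replaced by a fair sign with probability $\kappa$. When a T clock rings, $\sigma_i$ becomes the sign of $\sum_\mu\xi_i^\mu b_\mu$, with ties broken fairly. The T clones thus respond to the B clones without acting back on them.

The states within distance two of $\mu$ form an autonomous finite Markov chain with a unique stationary law. Since the size of this neighbourhood is tight, the ergodic theorem shows that the amplitude is the limiting average of $\mathrm{sd}_\gamma(M_\mu)$. As $b_\mu$ has mean zero and variance one, $\mathrm{sd}_\gamma(M_\mu)\ge\gamma(M_\mu b_\mu)$.

The time since the last update of $\sigma_i$ is exponential with mean one, and $b_\mu$ decorrelates at rate $\kappa$. Therefore
$$\sum_{\mu\in\partial i}\gamma(\xi_i^\mu\sigma_ib_\mu)=\frac1{1+\kappa}\ \gamma\Big(\Big|\sum_{\mu\in\partial i}\xi_i^\mu b_\mu\Big|\Big).$$
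The $b_\mu$ are independent fair signs under $\gamma$. Summing over $i$ and letting $\kappa\to0$ proves the lower bound in Theorem 3.

We have $\mathbb E|S_d|>1-e^{-d}$ for every $d>0$. Thus, at any fixed $d$ and for $c$ large enough, a sufficiently slow pacemaker exceeds (3).

### 5.2 A bound for all circuits

Let $\xi_i=(\xi_i^\mu)_\mu$, and let $\mathbf y$ range over unit vectors in $\mathbb R^{N_B}$. Whatever the dynamics,
$$\frac1{\sqrt{N_B}}\sum_\mu A_\mu(t)\le\max_\sigma\Big(\sum_\mu M_\mu^2\Big)^{1/2}=\sup_{\mathbf y}\sum_i|\xi_i\cdot\mathbf y| .$$
Let $\epsilon_i$ be independent fair signs. Symmetrisation and the contraction principle for the 1-Lipschitz function $|\cdot|$ [16, chapters 4 and 6] give
$$\mathbb E\sup_{\mathbf y}\sum_i\big(|\xi_i\cdot\mathbf y|-\mathbb E|\xi_i\cdot\mathbf y|\big)\le2\,\mathbb E\Big\|\sum_i\epsilon_i\xi_i\Big\|_2\le2\sqrt{cN_B}.$$

It remains to bound $\mathbb E|\xi_i\cdot\mathbf y|$. Since $1-h\ge e^{-h/(1-h)}$ for $0\le h<1$, the characteristic function of $\xi_i\cdot\mathbf y$ satisfies, for $N>2c$,
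$$\prod_\mu\Big[1-\frac cN\big(1-\cos(sy_\mu)\big)\Big]\ge\exp\Big(-\frac{c\,s^2}{2(N-2c)}\Big).$$
Now use $\mathbb E|X|=\frac2\pi\int_0^\infty(1-\mathbb E\cos sX)\,s^{-2}\,\mathrm ds$ to compare with a Gaussian variable. We obtain
$$\mathbb E|\xi_i\cdot\mathbf y|\le\sqrt{\frac{2c}{\pi(N-2c)}} .$$
Together these estimates prove the upper bound in Theorem 3. Its asymptotic form follows from $\mathbb E|S_d|\sim\sqrt{2d/\pi}$ as $d\to\infty$.

For $\alpha\le1/c$, the ratio $\mathcal A_{\rm all}/\mathcal A_{\rm eq}$ is at most $c/\lambda=O(1)$. For $\alpha\ge1/c$, Theorem 2 shows that $\mathcal A_{\rm eq}$ is of order $\max(1/\alpha,\sqrt c\,\alpha^{-1/4},\sqrt c)$. The ratio is then
$$O\big(1+\min(\sqrt{\alpha c},\,\alpha^{-1/4})\big)=O(c^{1/6}),$$
and this order is attained at $\alpha=c^{-2/3}$. This completes the proof of Theorem 3. ∎

### 5.3 Entropy production

*Proof of Theorem 4.* Let $J(\zeta,\zeta')$ be the stationary probability flux between configurations $\zeta$ and $\zeta'$. The entropy production rate is
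$$\Sigma=\frac12\sum_{\zeta\ne\zeta'}\big[J(\zeta,\zeta')-J(\zeta',\zeta)\big]\log\frac{J(\zeta,\zeta')}{J(\zeta',\zeta)} .$$
The inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ and Cauchy–Schwarz give
$$\sum_{\zeta\ne\zeta'}|J(\zeta,\zeta')-J(\zeta',\zeta)|\le\sqrt{2(N+N_B)\,\Sigma}.$$
So the expected violation of detailed balance per node tends to zero.

Take the local limit of Section 3.2, adding to the marks the update rules and the joint marginals of T and B states. Tightness persists, since each node has at most $1/\delta$ states. In the limit, detailed balance holds at the root, and hence by mass transport at every node. It holds there for every finite marginal that contains the node and its neighbours.

Since transition probabilities are at least $\delta$, these marginals are positive. Changing the state of one node multiplies them by a ratio that depends only on that node and its neighbours. Such ratios determine the conditional law on any finite set, so (M) holds.

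The coupling in Lemma 1 did not use detailed balance. The expected amplitude of the frozen process is continuous in the marks and at most $k_\mu$, so we may pass to the limit first. On the limiting tree that process is reversible, and its expected amplitude is at most $a_\ell$. Sections 3.3 and 3.4 now apply unchanged. ∎

## 6 Conclusions

We have separated three limits on multi-tasking in the network of [1], all at large $c$. At fixed load, the amplitude predicted for the Hebb rule is already the best that equilibrium allows. For strong signals, other equilibrium couplings raise the load by a factor of order $c$. They do so by giving each T clone to a single B clone, and no equilibrium scheme that shares T clones does asymptotically better. Broken detailed balance does profit from sharing. For an amplitude $ac$ with small $a$, it raises the number of B clones per T clone, $d$, from about $1/a$ to about $2/(\pi a^2)$.

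The equilibrium bounds concern two-state T clones, B clones that interact only through them, and time windows that do not grow with $N$. We have not determined the exact optimum at finite $c$. Without detailed balance, and for $\alpha$ of order $1/c$ or of order one, our bounds fix only the order of magnitude. It would also be interesting to find the least entropy production needed for a given excess amplitude.

## Appendix A. Properties of the pinned measure

We prove Lemma 2. Let $\nu_\ell$ denote the conditional law on the right of (5).

(a) If $\mathcal P$ misses $W_\ell(o)$, the $\sigma$-field that defines $\nu$ is contained in the one that defines $a_\ell$. Jensen's inequality then applies. The other case contributes at most $\mathbb E_B[k_o\mathbf 1\{\mathcal P\cap W_\ell(o)\ne\emptyset\}]$, which vanishes as $\varepsilon\to0$.

(b) We may assume $i,l\notin\mathcal P$, since otherwise both sides vanish. Take $\ell$ so large that $i,j,l\in W_\ell(v)$. For $\ell'\ge\ell+2$, delete $j$, the clones in $\mathcal P\cap W_\ell$, and those in $W_{\ell'}\setminus W_\ell$. The component of $i$ is then finite and does not contain $l$.

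By (M), $\sigma_i$ and $\sigma_l$ are independent given the deleted spins. Let $\ell'\to\infty$ and then $\ell\to\infty$. Martingale convergence shows that they are independent given $\sigma_j$ under $\nu$.

Conditional means given a binary variable are affine in it. If $\mathrm{Var}_\nu\sigma_j>0$, it follows that
$$\mathrm{Cov}_\nu(\sigma_i,\sigma_l)=\frac{\mathrm{Cov}_\nu(\sigma_i,\sigma_j)\,\mathrm{Cov}_\nu(\sigma_j,\sigma_l)}{\mathrm{Var}_\nu\sigma_j}.$$
Otherwise the left-hand side is zero. This gives (b).

(c) This is the variance form of the pinning argument [13, 14]. Fix the marked tree and take $v=i$. Let $G(\varepsilon)=\mathbb E\,\mathrm{Var}_{\nu_\ell}\sigma_i$, averaged over $\mathcal P$ and $\sigma$. It is a polynomial in $\varepsilon$ with values in $[0,1]$.

Revealing $\sigma_j$ lowers the variance of $\sigma_i$, on average, by
$$\Delta_j=\frac{\mathrm{Cov}_{\nu_\ell}(\sigma_i,\sigma_j)^2}{\mathrm{Var}_{\nu_\ell}\sigma_j},$$
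where $0/0=0$. In particular $\Delta_j=0$ for $j\in\mathcal P$. Differentiating in the inclusion probabilities gives
$$-G'(\varepsilon)=\sum_{j\in W_\ell(i)}\mathbb E[\Delta_j\,|\,j\notin\mathcal P]\ge\sum_{j\in W_\ell(i)}\mathbb E\Delta_j .$$
For $j\neq i$ we have $\liminf_\ell\Delta_j\ge\rho_{ij}^2\,\mathrm{Var}_\nu\sigma_i$. Integration and Fatou's lemma therefore yield
$$\int_0^1\mathbb E\Big[\mathrm{Var}_\nu\sigma_i\sum_{j\ne i}\rho_{ij}^2\Big]\mathrm d\varepsilon\le1 .$$
When $\mathrm{Var}_\nu\sigma_i=0$, the sum is zero by convention. The tree has countably many nodes, so Fubini's theorem gives (c). ∎

## Appendix B. Amplitude of the circuit (8)

We prove Lemma 4. Write $\zeta_v=\pm1$ for the state of a node of either type. The strengths $m_e$ are independent of the signs $\xi_e$, and we first condition on the graph and the strengths.

**Comparison with a planted law.** We use the planting method of [17]. Let $P$ be the joint law of the signs and the stationary state. Let $P^*$ be the law under which $\zeta$ is uniform and, independently, the variables $\xi_e\zeta_u\zeta_v$ on links $e=(u,v)$ are independent with means $m_e$. Then $\mathrm dP/\mathrm dP^*=1/L$, where
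$$L=2^{-N-N_B}\sum_\zeta\prod_{e=(u,v)}(1+m_e\xi_e\zeta_u\zeta_v)=\sum_E\prod_{e\in E}m_e\xi_e .$$
The last sum runs over subgraphs in which all degrees are even. Each of these is an edge-disjoint union of cycles. Averaging over uniform signs therefore gives
$$\mathbb EL=1,\qquad\mathbb EL^2=\sum_E\prod_{e\in E}m_e^2\le e^{X},\qquad X=\sum_{\rm cycles}\ \prod_{e\in\text{cycle}}m_e^2 .$$

A cycle through a dedicated clone has weight zero. The mean of $X$ over the graph and strengths is thus at most $\sum_{n\ge2}\Lambda^n/2n<\infty$. With probability tending to one, $X\le\log N$ and there are $O(N)$ links.

On this event, the Paley–Zygmund inequality gives $P(L\ge1/2)\ge1/(4N)$. Changing one sign changes $\log L$ by a bounded amount. McDiarmid's inequality then implies that $\log L\ge-N^{2/3}$ with probability tending to one. Consequently, events of $P^*$-probability $e^{-\Omega(N)}$ have $P$-probability $o(1)$.

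Fix an odd $\ell$ and a constant $K$. Call $\mu$ *regular* if its ball of radius $\ell+2$ is a tree with at most $K$ nodes. The proportion of non-regular clones vanishes as $N\to\infty$ and then $K\to\infty$.

Consider any bounded function of the signs and states within distance $\ell+1$ of $\mu$. Sum it over regular $\mu$ and divide by $N_B$. Each independent variable of $P^*$ affects a bounded number of terms, so this average concentrates exponentially under $P^*$. Its expectations under $P$ and $P^*$ therefore differ by $o(1)$.

**Influence of the boundary.** Let $f$ be either $M_\mu$ or $M_\mu^2-V_\mu$. Let $g_\ell$ be its conditional mean under $\gamma$, given the states at distance greater than $\ell$. This is a local function of the kind just considered, so we may estimate it under $P^*$.

On a regular ball, multiply each state by the product of the signs along its path from $\mu$. Under $P^*$ the transformed states form the symmetric Markov chain on the tree with edge correlations $m_e$.

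For $i\in\partial\mu$, let $h_i$ be the conditional mean of the transformed spin $i$, given the boundary states in its own subtree. The mean square of such a conditional mean is multiplied by $m_e^2$ across an edge, and is subadditive over branches [9, 18]. Hence
$$\mathbb E^*h_i^2\le\sum_v\ \prod_{e\text{ on the path from }i\text{ to }v}m_e^2,$$
where $v$ runs over the boundary nodes of that subtree. Averaging over the graph, with $\ell+1=2n$, gives
$$\mathbb E\sum_{i\in\partial\mu}h_i^2\le\alpha c^2\Lambda^{n-1}.$$

Given the boundary, the law of $b_\mu$ and the transformed spins $\tilde\sigma_i$, $i\in\partial\mu$, is proportional to
$$\prod_i(1+m_{(i,\mu)}b_\mu\tilde\sigma_i)(1+h_i\tilde\sigma_i).$$
When all $h_i$ vanish, $f$ has mean zero under this law. By continuity, $g_\ell$ tends to zero in probability as $N\to\infty$ and then $\ell\to\infty$. The comparison above transfers this conclusion to $P$.

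**Time averages.** There are finitely many possibilities for a regular ball with its strengths, signs and boundary states. Each gives an irreducible heat-bath chain, because $m_e<1$. These chains therefore satisfy a common Poincaré inequality.

Since $f-g_\ell$ has conditional mean zero, it follows that for every function $\varphi$ of the configuration,
$$\gamma\big((f-g_\ell)\varphi\big)^2\le C\,\mathcal E(\varphi).$$
Here $\mathcal E$ is the Dirichlet form of the full dynamics, and $C$ does not depend on $N$. By the spectral theorem, as in [19],
$$\mathbb E\Big[\frac1t\int_0^t(f-g_\ell)\,\mathrm ds\Big]^2\le\frac{2C}t .$$
By stationarity, the time average of $g_\ell$ has mean modulus at most $\gamma(|g_\ell|)$.

Now let $N$, $t$, $K$ and $\ell$ tend to infinity, in that order. The time averages of $M_\mu$ and of $M_\mu^2-V_\mu$ tend to zero in probability, and hence so does $A_\mu(t)-\sqrt{V_\mu}$. Both $A_\mu(t)$ and $\sqrt{V_\mu}$ are at most $k_\mu$, so their expectations have the same limit. ∎
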